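# Particle-kernel estimation of the filter density: sharp rates over an infinite time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the output of a particle filter with a kernel yields an estimate of the filter density. For Lipschitz densities on $\mathbb R^d$, Crisan and Míguez showed that bandwidth $1/k$ and $N\ge k^{2(d+1)}$ particles give a pointwise error of order $1/k$. Since $k^{d+2}$ independent samples would suffice, this rule appears wasteful. We prove that it is optimal when the error bound must hold uniformly over time. For every $d$ and every smoothness $s$, we construct two homogeneous state-space models whose filter densities are uniformly $s$-smooth and whose bootstrap filters approximate integrals with sub-Gaussian errors of order $N^{-1/2}$, at all times and for all observations. For almost every observation record, no estimator computed from the current particles has a time-uniform pointwise error of smaller order than $N^{-s/(2s+2d)}$ in both models. We then find the minimax $L^q$ rates over all models on the unit cube with these two properties, up to a logarithm at one value of $q$. Fixed-bandwidth kernel estimators are suboptimal for $2<q<\infty$. As an application, we show that time-uniform consistency of the kernel maximum a posteriori estimator has its worst-case threshold at $N\asymp k^{2d}$.

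## 1. Introduction

### 1.1. Background

Let $\pi_t$ be the filtering measure of a state-space model on $\mathbb R^d$, let $p_t$ be its density, and let $\pi_t^N$ be its bootstrap approximation with $N$ particles. Crisan and Míguez [3] studied the estimator $p_t^k$ obtained by smoothing $\pi_t^N$ at bandwidth $1/k$. Their basic inequality, (4.12) in [3], states that when $D^\alpha p_t$ is Lipschitz,

$$\|D^\alpha p_t^k(x)-D^\alpha p_t(x)\|_p\le C\Big(\frac{k^{d+|\alpha|}}{\sqrt N}+\frac1k\Big).\tag{1.1}$$

This leads to their rule $N\ge k^{2(d+|\alpha|+1)}$. The only property of the particles used in (1.1) is the $N^{-1/2}$ error bound for integrals of bounded functions. Hence (1.1) is uniform over time whenever that bound and the smoothness of $p_t$ are. Time-uniform bounds for integrals are classical under mixing conditions; see [6], and [5] for recent developments.

For independent samples, the first term of (1.1) can be replaced by $k^{d/2+|\alpha|}/\sqrt N$, and there is evidence that interacting particles do equally well. Coufal [1, 2] obtained the independent-sample rate for the mean integrated square error of particle-kernel estimators. Della Maestra and Hoffmann [4] obtained it pointwise for McKean–Vlasov systems on finite horizons. It is therefore natural to ask whether the exponent in (1.1) is an artefact of the proof.

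### 1.2. Contributions

We show that it is not, if the constants are to remain uniform over time. We work with models whose filter densities are uniformly $s$-smooth and supported in the unit cube, and whose bootstrap filters have time-uniform sub-Gaussian errors for integrals. Write $\gamma=s-|\alpha|>0$.

We first construct a homogeneous model that has these properties for every observation record (Theorem 3.1). Its signal is uniformly ergodic and has transition densities, and its likelihood is positive, smooth and bounded. For almost every record, the particles at certain times form an almost pointlike cluster of about $\sqrt N$ members. As a result, the time-uniform stochastic error of the kernel estimator in the supremum norm has exact order $k^{d+|\alpha|}/\sqrt N$, for Schwartz kernels and large $k\le N$ (Theorem 4.1).

The particles can also vacate a region of posterior probability of order $N^{-1/2}$. This gives the pointwise lower bound $N^{-\gamma/(2s+2d)}$ for every estimator that sees the particles but not the transition kernel (Theorem 4.2). In particular, the rule of [3] is necessary as well as sufficient.

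For the $L^q$ loss, the optimal time-uniform exponent is

$$\min\Big\{\frac{\gamma}{2s+d},\ \frac{\gamma+d/q}{2s+2d}\Big\}.$$

It is attained by a clipped sum of kernel estimators, but not by a single bandwidth when $2<q<\infty$ (Theorem 4.3). Finally, kernel maximum a posteriori (MAP) estimation is consistent uniformly over time if $k\to\infty$ and $k^{2d}/N\to0$, and it fails in our model if $k^{2d}/N\to\infty$ with $k\le N$ (Theorem 5.1).

The upper bounds for kernel estimators are Fourier arguments due to Parzen [11] and, for particle filters, Coufal [1]. Our exponents also occur in density estimation from independent data with a fraction $N^{-1/2}$ of arbitrary contamination [9, 13], and elbows in $L^q$ rates are familiar from [8]. The main new point is that an actual bootstrap filter, run on a correctly specified model, generates errors of this kind by itself while remaining accurate for every bounded integral.

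The lower bounds concern the supremum over time of expected errors. They are attained after runs of about $\sqrt N$ outlying observations, which occur almost surely but very rarely. We claim no such lower bounds for a fixed time or for time averages. Our transition densities are not uniformly bounded, and the model is not strongly mixing.

### 1.3. Organization of the paper

Section 2 sets out the assumptions and the upper bounds for kernel estimators. The model is built in Section 3, and the optimal rates are derived in Section 4. Section 5 treats MAP estimation and Section 6 is a summary. Two proofs are deferred to the appendices.

## 2. Particle filtering and kernel approximations

### 2.1. Notation

- We write $(f,\mu)=\int f\,d\mu$, denote by $\mu|_A$ the restriction of $\mu$ to $A$, and identify densities with measures.
- For a random variable, $\|Z\|_p=E[|Z|^p]^{1/p}$. Norms of functions on $\mathbb R^d$ are written $\|f\|_{L^q}$ and $\|f\|_\infty$.
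- For $s>0$ and $l=\lceil s\rceil-1$, the norm $\|f\|_{(s)}$ is the sum of the supremum norms of the derivatives of order at most $l$ and the $(s-l)$-Hölder constants of those of order $l$.
- We fix $d\ge1$, $s>0$ and a multi-index $\alpha$ with $\gamma=s-|\alpha|>0$.
- The positive constants $c,C$ may change from line to line. They never depend on $N$, $k$, $t$ or the observations.

### 2.2. State-space models and the bootstrap filter

A model consists of a Markov chain $X_t$, with initial law $\tau_0$ and kernels $\tau_t$, and conditionally independent observations $Y_t$ with positive densities $g_t(y|x)$, bounded in $x$. Given a record $y_1,y_2,\dots$, the filter $\pi_t$ is the law of $X_t$ given $Y_{1:t}=y_{1:t}$. It satisfies $\pi_t=\Phi_t(\pi_{t-1})$, where $\Phi_t(\mu)$ is the probability measure proportional to $g_t(y_t|x)\,(\tau_t\mu)(dx)$.

The bootstrap filter starts from $N$ independent draws $x_0^{(i)}$ from $\tau_0$. At time $t$ it proceeds as follows.

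1. Draw independent *proposals* $\bar x_t^{(i)}\sim\tau_t(\cdot|x_{t-1}^{(i)})$. Let $\bar\pi_t^N$ be the probability measure that gives them weights proportional to $g_t(y_t|\bar x_t^{(i)})$.
2. Draw the *particles* $x_t^{(1)},\dots,x_t^{(N)}$ independently from $\bar\pi_t^N$. Let $\pi_t^N$ be their empirical measure.

The *parent* of a copy of $\bar x_t^{(i)}$ is $x_{t-1}^{(i)}$. *Generation* $t$ consists of the proposals, weights and resampling indices at time $t$, and $\mathcal F_t$ is generated by generations $0,\dots,t$. Unless stated otherwise, the record is fixed and expectations are over the algorithm.

We consider the following assumptions on the model and the record.

**A.1.** *For every $t$, $\pi_t$ has a density $p_t$ that vanishes outside $[0,1]^d$ and satisfies $\|p_t\|_{(s)}\le L$.*

**A.2.** *For all $t\ge0$, $N\ge1$, $p\ge1$ and bounded measurable $f$,*

$$\|(f,\pi_t^N)-(f,\pi_t)\|_p\le \frac{c_*\sqrt p\,\|f\|_\infty}{\sqrt N}.$$

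### 2.3. Particle-kernel estimators

For $k\ge1$, put $\phi_k(x)=k^d\phi(kx)$, $p_t^k=\phi_k*\pi_t^N$ and $\tilde p_t^k=\phi_k*p_t$.

**A.3.** *The kernel $\phi$ is a Schwartz function with $\int\phi=1$.*

**A.4.** *$\int x^\beta\phi(x)\,dx=0$ whenever $1\le|\beta|<\gamma$.*

The Gaussian kernel satisfies both when $\gamma\le2$. A Schwartz kernel whose Fourier transform equals 1 near the origin satisfies both for every $\gamma$.

**Proposition 2.1.** *Under A.1–A.3, for $2\le q\le\infty$ and all $t,N,k$,*

$$E\|D^\alpha p_t^k-D^\alpha\tilde p_t^k\|_{L^q}\le \frac{Ck^{|\alpha|+d-d/q}}{\sqrt N}.\tag{2.1}$$

*If A.4 also holds, then*

$$\|D^\alpha\tilde p_t^k-D^\alpha p_t\|_{L^q}\le Ck^{-\gamma}.\tag{2.2}$$

*Proof.* Let $\hat\nu$ be the Fourier transform of $\pi_t^N-\pi_t$, and let $q'\in[1,2]$ be the exponent conjugate to $q$. By A.2, $E|\hat\nu(\xi)|^2\le C/N$ for every $\xi$. The Hausdorff–Young and Jensen inequalities bound the left-hand side of (2.1) by

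$$C\Big(\int|\xi^\alpha\hat\phi(\xi/k)|^{q'}E|\hat\nu(\xi)|^{q'}d\xi\Big)^{1/q'}\le \frac{Ck^{|\alpha|+d/q'}}{\sqrt N}.$$

For (2.2), expand $D^\alpha p_t(x-z)$ in $z$ to order $\lceil\gamma\rceil-1$. The integral form of the remainder involves increments of the top derivatives, each supported in a set of measure at most 2. Its $L^q(dx)$ norm is therefore at most $C\|z\|^\gamma$. Integrate against $\phi_k(z)$ and use A.4. ∎

## 3. A state-space model with a critical regime

### 3.1. Construction

Fix a $C^\infty$ probability density $\psi$ that is positive exactly on $(0,1)^d$. Choose disjoint open cubes $B,Q_0,Q_1,\dots$ inside $(0,\tfrac12)\times(0,1)^{d-1}$, where $Q_j$ has side

$$h_j=h_0\,2^{-j/(s+d)}.$$

We require each of $B$ and $Q_0$ to be at positive distance from the union of the other cubes. This is possible for small $h_0$, because $\sum_jh_j<\infty$. Let $\psi_B$ and $\psi_j$ be the probability densities obtained by rescaling $\psi$ to $B$ and $Q_j$, and put $R=\bigcup_jQ_j$.

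Take a finite smooth partition of unity $\{\chi_{j,i}\}_i$ on $Q_j$, with supports of diameter at most $16^{-j}$ and with $(\chi_{j,i},\psi_j)>0$. The Markov kernel

$$J_j(x,dx')=\sum_i\chi_{j,i}(x)\frac{\chi_{j,i}(x')\psi_j(x')}{(\chi_{j,i},\psi_j)}\,dx'$$

leaves $\psi_j$ invariant and moves points by at most $16^{-j}$. Define a kernel on $R$ by

$$K(x,\cdot)=2^{-j}\psi_{j+1}+(1-2^{-j})J_j(x,\cdot),\qquad x\in Q_j.$$

Note that $K$ never lands in $Q_0$. The index of the cube, which we call the *level*, evolves under $K$ as Morris's approximate counter [10].

The model $\mathsf M$ has $\tau_0=\psi_B$ and

$$\tau(\cdot|x)=\begin{cases}\frac12\psi_B+\frac12K(x,\cdot),&x\in R,\\[2pt] \frac12\psi_B+\frac12\psi_0,&x\notin R,\end{cases}\qquad Y_t=\sigma(X_t)V_t.$$

The $V_t$ are i.i.d. standard Gaussian variables, independent of the signal. The function $\sigma:\mathbb R^d\to[\frac12,1]$ is smooth. It equals $\frac12$ on $Q_0$, and it equals 1 on the other cubes and on $\{x_1\ge\frac12\}$.

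### 3.2. The optimal filter

On $B\cup R$, the likelihood is proportional to the function $G_t$ that equals

$$\theta_t=2e^{-3y_t^2/2}\in(0,2]$$

on $Q_0$ and 1 elsewhere. For a probability measure $\mu$ with $m=\mu(R)$, this gives

$$\Phi_t(\mu)=\frac{\psi_B+\theta_t(1-m)\psi_0+(\mu|_R)K}{1+u},\qquad u=m+\theta_t(1-m).\tag{3.1}$$

We will use the relations

$$\max\{m,\theta_t/2\}\le u\le2,\qquad \Phi_t(\mu)(R)=\frac u{1+u}.\tag{3.2}$$

Write $m_t=\pi_t(R)$ and $m_t^N=\pi_t^N(R)$. Let $u_t$ and $u_t^N$ be the values of $u$ for $\mu=\pi_{t-1}$ and $\mu=\pi_{t-1}^N$, respectively.

**Theorem 3.1.** *For every observation record, $\mathsf M$ satisfies A.1 and A.2. The constant $L$ does not depend on the record, and $c_*$ is an absolute constant.*

*Proof.* By (3.1) and induction, $p_t$ is a finite sum

$$p_t=(1-m_t)\psi_B+\sum_ja_{t,j}\psi_j,\qquad a_{t,j}=\pi_t(Q_j).\tag{3.3}$$

Let $S_t=\sum_j2^ja_{t,j}$. One step of $K$ raises the mean of $2^{\text{level}}$ by exactly 1, so

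$$S_t=\frac{S_{t-1}+m_{t-1}+\theta_t(1-m_{t-1})}{1+u_t}=\frac{S_{t-1}+u_t}{1+u_t}.$$

Since $S_0=0$, we obtain

$$\sum_j2^ja_{t,j}\le1\quad\text{for all }t.\tag{3.4}$$

Moreover, $\|\psi_j\|_{(s)}\le Ch_j^{-s-d}\le C2^j$, and A.1 follows. The proof of A.2 is in Appendix A. ∎

**Definition 3.1.** A *run of length $\ell$* starts at time $r\ge1$ if $\theta_r\ge1$ and $\theta_{r+i}\le i^{-6}$ for $1\le i\le\ell$. A record is *rich* if it contains runs of every length.

Almost every record generated by $\mathsf M$ is rich. Indeed, whatever the signal does, a run starts at $r$ if $|V_r|\le\frac12$ and $|V_{r+i}|\ge2(i+1)$ for $1\le i\le\ell$. On disjoint blocks of time, these events are independent and have the same positive probability. The record $y_t=3\sqrt{\log t}$ is also rich, with $r=1$ for every $\ell$.

**Lemma 3.1.** *Let $n=2^j\ge4$, suppose that a run of length $4n$ starts at $r$, and set $t=r+4n$. Then*

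$$\frac1{i+2}\le m_{r+i}\le\frac2{i+2},\qquad0\le i\le4n,\tag{3.5}$$

*and*

$$\mathsf P\{X_{t-n},\dots,X_t\in Q_j\mid Y_{1:t}=y_{1:t}\}\ge 2^{-14}/n.\tag{3.6}$$

*Proof.* Since $\theta_r\ge1$, we have $m_r\ge\frac12$. By (3.2), $1/m_{r+i}=1+1/u_{r+i}\le1+1/m_{r+i-1}$, which gives the lower bound in (3.5). If $m_{r+i-1}\le2/(i+1)$, then

$$u_{r+i}\le\frac2{i+1}+i^{-6}\le\frac2i,$$

and so $m_{r+i}\le2/(i+2)$. The upper bound follows by induction.

By (3.4) and (3.5), $\pi_{r+n}$ gives the levels $0,\dots,j$ a total mass of at least

$$\frac1{n+2}-\frac1{2n}\ge\frac1{6n}.$$

From any of these levels, the $K$-chain reaches level $j$ in mean time less than $n$. It therefore does so within $2n$ steps with probability at least $\frac12$. It then stays there for $3n$ steps with probability $(1-1/n)^{3n}\ge\frac1{64}$.

By Bayes' formula, the posterior law of $(X_{r+n},\dots,X_t)$, restricted to paths in $R$, is the law of the $K$-chain started from $\pi_{r+n}|_R$, divided by

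$$\prod_{i=n+1}^{4n}(1+u_{r+i})\le\frac{(4n+1)(4n+2)}{(n+1)(n+2)}\le16.$$

Since $6\cdot2\cdot64\cdot16<2^{14}$, (3.6) follows. ∎

### 3.3. The particles at the end of a run

During a run, the number of particles in $R$ resembles a critical epidemic, whose size and duration are both of order $\sqrt N$ (compare [7]). We need only the following comparison with critical branching, which is proved in Appendix B.

**Lemma 3.2.** *Fix any record. Mark $z$ particles of generation $r$ that lie in $R$, chosen in an $\mathcal F_r$-measurable way. Mark a later particle if it lies in $R$ and its parent is marked. Then, for $n\ge1$,*

$$\mathsf P\{\text{no particle is marked at time }r+n\mid\mathcal F_r\}\ge\Big(1-\frac2{n+2}\Big)^z.$$

**Proposition 3.1.** *Let $n=2^j$ and $t$ be as in Lemma 3.1, and put $\rho=n/\sqrt N$.*

*(a) We have*

$$\mathsf P\{m_{t-1}^N=m_t^N=0\}\ge e^{-C(\rho^{-2}+\rho^{-1})}-n2^{-N}-N^2n^{-5}.$$

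*(b) If $\rho\le1$, the following event has probability at least $1-C\rho$: $m_t^N\le1/n$, and at least $2^{-15}\rho^2\sqrt N$ particles of generation $t$ lie in $Q_j$ and in a common closed ball of radius $n^{-3}$.*

*Proof.* Let $z=Nm_{t-n}^N$. By (3.5) and A.2,

$$Ez\le N/n+c_*\sqrt N=n(\rho^{-2}+c_*\rho^{-1}).\tag{3.7}$$

(a) Mark all $z$ particles that lie in $R$ at time $t-n$. By Lemma 3.2 and Jensen's inequality, no marks remain at time $t-1$ with probability at least $\exp(-4Ez/n)$.

An unmarked ancestral line can enter $R$ only through $Q_0$. At each of the times $t-n+1,\dots,t$, the value of $\theta$ is at most $n^{-6}$, and some proposal lies in $B$ except with probability $2^{-N}$. When one does, $Q_0$ has total normalized weight at most $Nn^{-6}$, so it receives a particle with probability at most $N^2n^{-6}$. A union bound proves (a).

(b) Label each state in $R$ with the number of consecutive steps it has spent in its current cube. Assumption A.2 holds for the labelled model as well, by Remark A.1. Together with (3.6) and Markov's inequality, it shows that, with probability at least $1-C\rho$, at least $2^{-15}N/n$ particles of generation $t$ have ancestral lines that stay in $Q_j$ throughout $[t-n,t]$. Each of them is within $n16^{-j}=n^{-3}$ of its ancestor at time $t-n$.

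Apply Lemma 3.2 to one particle at a time. The expected number of distinct such ancestors is at most $2Ez/n\le C\rho^{-2}$. Hence there are at most $\rho^{-3}$ of them, except with probability $C\rho$. One ancestor then accounts for at least $2^{-15}\rho^3N/n=2^{-15}\rho^2\sqrt N$ particles.

Finally, $m_t\le1/(2n)$, so A.2 gives $\mathsf P\{m_t^N>1/n\}\le C\rho$. ∎

When $\rho$ stays in a compact subset of $(0,\infty)$, the two subtracted terms in (a) vanish as $N\to\infty$.

## 4. Optimal convergence rates

### 4.1. Kernel estimators

We first check that a cluster cannot be hidden by cancellations in a signed kernel.

**Lemma 4.1.** *Assume A.3, and let $0<a\le A$ and $1\le q\le\infty$. There is $c>0$ such that $\|D^\alpha\phi*\mu\|_{L^q}\ge c$ for every positive measure $\mu$ of total mass at most $A$ that gives mass at least $a$ to the closed unit ball.*

*Proof.* Otherwise there are such measures $\mu_i$ for which the norms tend to 0. A subsequence converges vaguely to a finite positive measure $\mu\ne0$. Along it, $D^\alpha\phi*\mu_i\to D^\alpha\phi*\mu$ pointwise, so $D^\alpha\phi*\mu=0$. Thus $\xi^\alpha\hat\phi(\xi)\hat\mu(\xi)$ vanishes identically. This is impossible, because $\hat\phi\hat\mu$ is continuous and nonzero at the origin. ∎

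**Theorem 4.1.** *Assume A.3 and let $2\le q\le\infty$. There are $c,k_0,N_0$ such that, in the model $\mathsf M$ with any rich record, for all $N\ge N_0$ and $k_0\le k\le N$,*

$$\sup_tE\|D^\alpha p_t^k-D^\alpha p_t\|_{L^q}\ge\frac{c\,k^{|\alpha|+d-d/q}}{\sqrt N}.$$

*The same holds with $\tilde p_t^k$ in place of $p_t$. In particular, (2.1) is sharp throughout this range of $k$.*

*Proof.* Fix $\rho_0\le1$ so small that the probability in Proposition 3.1(b) is at least $\frac12$ for $\rho\le\rho_0$. Choose $n=2^j$ with $\rho\in(\rho_0/2,\rho_0]$, and take $t$ as in Lemma 3.1.

Condition on $\mathcal F_{t-1}$, on which proposals lie in $B$, on the positions of the other proposals, and on the resampling indices. Since $G_t$ is constant on $B$, the proposals in $B$ still have law $\psi_B$. The conditional mean of $D^\alpha p_t^k$ is therefore $D^\alpha\phi_k*\psi_B+Z$, where

$$Z=D^\alpha\phi_k*\big(\pi_t^N|_R-m_t^N\psi_B\big).$$

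By Jensen's inequality, it suffices to bound $E\|Z-F\|_{L^q}$ from below for every deterministic function $F$.

By Proposition 3.1(a), $\mathsf P\{Z=0\}\ge c$ for large $N$.

On the event of Proposition 3.1(b), let $x_*$ be the centre of the ball, and let $\mu$ be the image of $\sqrt N\pi_t^N|_R$ under $x\mapsto k(x-x_*)$. Its total mass is at most $2/\rho_0$. Since $kn^{-3}\le1$ for large $N$, it gives the unit ball mass at least $2^{-17}\rho_0^2$. Lemma 4.1 and a change of variables yield

$$\|D^\alpha\phi_k*(\pi_t^N|_R)\|_{L^q}\ge2b,\qquad b=\frac{c\,k^{|\alpha|+d-d/q}}{\sqrt N}.$$

On the same event, $m_t^N\|\phi_k*D^\alpha\psi_B\|_{L^q}\le C/\sqrt N\le b$, provided that $k_0$ is large. Hence $\mathsf P\{\|Z\|_{L^q}\ge b\}\ge\frac12$.

If $\|F\|_{L^q}\ge b/2$, use the event $\{Z=0\}$. Otherwise use the event $\{\|Z\|_{L^q}\ge b\}$. In both cases $E\|Z-F\|_{L^q}\ge cb$. ∎

### 4.2. Arbitrary estimators

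A nonlinear estimator could discard clusters, but it cannot locate mass that the particles have lost. Let $\iota$ be the involution that exchanges $Q_j$ with its translate $Q_j+(\frac12,0,\dots,0)$ for each $j\ge1$, and fixes all other points. Note that $\sigma\circ\iota=\sigma$.

Let $\mathsf M'$ be the homogeneous model with signal $\iota(X_t)$ and the same observations $Y_t$. Let $\mathsf M^{(t)}$ be the inhomogeneous model in which $\iota$ is applied at time $t$ only. Their filters and particle systems are the corresponding images of those of $\mathsf M$. By (3.3), (3.4) and Theorem 3.1, they satisfy A.1 and A.2 with the same constants.

**Theorem 4.2.** *For every rich record and every $N\ge N_0$, there are a time $t$ and a point $x_N$ with the following property. Every estimator $\hat F$ that is a function of the record and of generation $t$ satisfies*

$$\max_{\mathsf M,\mathsf M'}E|\hat F(x_N)-D^\alpha p_t(x_N)|\ge cN^{-\gamma/(2s+2d)}\tag{4.1}$$

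*and, for $1\le q\le\infty$,*

$$\max_{\mathsf M,\mathsf M'}E\|\hat F-D^\alpha p_t\|_{L^q}\ge cN^{-(\gamma+d/q)/(2s+2d)}.\tag{4.2}$$

*With $\mathsf M^{(t)}$ in place of $\mathsf M'$, both bounds hold for estimators that use all the generations $0,\dots,t$.*

*Proof.* Choose $n=2^j$ with $\rho\in[\rho_1,2\rho_1)$, and take $t$ as in Lemma 3.1. If the constant $\rho_1$ is large, Proposition 3.1(a) gives $\mathsf P\{m_{t-1}^N=0\}\ge\frac12$ for large $N$.

Couple the particle systems through $\iota$. On the event $\{m_{t-1}^N=0\}$, every proposal at time $t$ lies in $B\cup Q_0$, where $\iota$ is the identity. Generation $t$ is then the same under $\mathsf M$ and $\mathsf M'$. Under $\mathsf M$ and $\mathsf M^{(t)}$, all the generations up to $t$ are the same. In either case $\hat F$ takes the same value in both models.

On $Q_j$, the target is $a_{t,j}D^\alpha\psi_j$ under $\mathsf M$ and zero under the other model. By (3.6), $a_{t,j}\ge c2^{-j}\ge ch_j^{s+d}$, so

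$$\|a_{t,j}D^\alpha\psi_j\|_{L^q}=a_{t,j}h_j^{-d-|\alpha|+d/q}\|D^\alpha\psi\|_{L^q}\ge ch_j^{\gamma+d/q}.$$

Since $h_j\asymp N^{-1/(2s+2d)}$, the triangle inequality gives (4.2). For (4.1), let $x_N$ maximize $|D^\alpha\psi_j|$. ∎

Combining (4.1) with Proposition 2.1 gives the following.

**Corollary 4.1.** *Fix a rich record, $A>0$ and $N\ge N_0$. Suppose that estimators $\hat F_t$, computed from the record and the current generation, satisfy*

$$\sup_{t,x}E|\hat F_t(x)-D^\alpha p_t(x)|\le Ak^{-\gamma}$$

*in both $\mathsf M$ and $\mathsf M'$. Then $N\ge c_Ak^{2(d+|\alpha|+\gamma)}$, with $c_A>0$ independent of $k$ and $N$. Conversely, under A.1–A.4, $N\ge k^{2(d+|\alpha|+\gamma)}$ implies $\sup_tE\|D^\alpha p_t^k-D^\alpha p_t\|_\infty\le Ck^{-\gamma}$.*

**Remark 4.1.** The cases $\gamma=1$ and $\gamma=2$ are exactly the rules in Theorem 4.1 and Remark 4.2 of [3]. For the record $y_t=3\sqrt{\log t}$, the times used in our Theorems 4.1 and 4.2 are only of order $\sqrt N$.

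### 4.3. Integrated errors

Let $\mathcal S$ be the class of all pairs (model, record) that satisfy A.1 and A.2, with inhomogeneous models allowed. We take $L$ and $c_*$ sufficiently large, depending only on $d$ and $s$. Define

$$\mathcal R_N(q)=\inf_{\hat F}\ \sup_{\mathcal S}\ \sup_tE\|\hat F_t-D^\alpha p_t\|_{L^q},$$

where $\hat F_t$ may be any measurable function of the record and of generations $0,\dots,t$. Let $\mathcal R_N^\phi(q)$ be the same quantity with the infimum restricted to the estimators $D^\alpha p_t^k$, for a deterministic $k=k(N)\in[1,N]$.

**Theorem 4.3.** *Let $q_*=(2s+d)/\gamma$, so that $q_*>2$.*

*(a) As $N\to\infty$,*

$$\mathcal R_N(q)\asymp\begin{cases}N^{-\gamma/(2s+d)},&1\le q<q_*,\\ N^{-(\gamma+d/q)/(2s+2d)},&q_*<q\le\infty.\end{cases}$$

*At $q=q_*$ the two rates coincide. There the lower bound still holds, and the upper bound holds with an extra factor $\log N$.*

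*(b) Under A.3 and A.4, for $2\le q\le\infty$,*

$$\mathcal R_N^\phi(q)\asymp N^{-\gamma/(2s+2d-2d/q)}.$$

*This exceeds $\mathcal R_N(q)$ by a positive power of $N$ exactly when $2<q<\infty$.*

*Proof.* **Upper bound in (a).** Take a kernel satisfying A.3 and A.4. Let $k$ run over $1,2,4,\dots$, and set $Z_1=D^\alpha p_t^1$ and $Z_k=D^\alpha(p_t^k-p_t^{k/2})$. Define $\tilde Z_k$ in the same way from $\tilde p_t^k$. By (2.2), $\sum_k\tilde Z_k=D^\alpha p_t$, and $\|\tilde Z_k\|_\infty\le C_1k^{-\gamma}$ with one constant $C_1$ for the whole class. Writing $[z]_a=\max\{-a,\min\{z,a\}\}$, we use the estimator

$$\hat F_t=I_{[0,1]^d}\sum_k[Z_k]_{C_1k^{-\gamma}}.$$

Its error is $\sum_ke_k$, where $e_k$ vanishes outside the unit cube and

$$|e_k|\le\min\{|Z_k-\tilde Z_k|,\ 2C_1k^{-\gamma}\}.$$

For $q\ge2$, it follows that

$$E\|e_k\|_{L^q}\le C\min\big\{k^{-\gamma},\ \ k^{|\alpha|+d-d/q}N^{-1/2},\ \ k^{(2s+d)/q-\gamma}N^{-1/q}\big\}.\tag{4.3}$$

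The second entry is (2.1). The third follows from $\|e\|_{L^q}\le\|e\|_{L^2}^{2/q}\|e\|_\infty^{1-2/q}$, Jensen's inequality, and (2.1) for the $L^2$ norm.

If $2\le q<q_*$, the third entry increases geometrically along the sequence. Use it for $k\le N^{1/(2s+d)}$, and use the first entry for larger $k$. The sum is $O(N^{-\gamma/(2s+d)})$. If $q=q_*$, the third entry is constant, and the same splitting costs a factor $\log N$.

If $q>q_*$, the third entry decreases geometrically. Use the second entry for $k\le N^{1/(2s+2d)}$ and the third for larger $k$. The sum is $O(N^{-(\gamma+d/q)/(2s+2d)})$.

For $q<2$, bound the $L^q$ norm on the unit cube by the $L^2$ norm.

**Lower bound in (a).** Theorem 4.2, with $\mathsf M^{(t)}$, shows that the second rate is a lower bound for every $q$. For the first rate we use the standard hypercube construction.

Tile $[\frac14,\frac34]^d$ with cubes $z_i+[0,h]^d$, where $1/(2h)$ is an integer, and put

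$$\zeta_i(x)=h^s(\partial_1\psi)\Big(\frac{x-z_i}h\Big),\qquad p^\omega=\psi+\varepsilon\sum_i\omega_i\zeta_i,\quad\omega_i\in\{0,1\}.$$

For a small constant $\varepsilon$, these are densities with $p^\omega\ge\psi/2$ and $\|p^\omega\|_{(s)}\le C$. Let $\mathsf I_\omega$ be a model with uninformative observations and independent states, where $X_1\sim p^\omega$ and $X_t\sim\psi$ for $t\neq1$. Hoeffding's inequality, applied to each of the two steps of the filter, shows that $\mathsf I_\omega$ belongs to $\mathcal S$.

Generations 0 and 1 amount to $N$ independent draws from $p^\omega$ together with independent noise. Changing one $\omega_i$ changes the density by a $\chi^2$ divergence of at most $Ch^{2s+d}$. It changes $D^\alpha p^\omega$ by $ch^{\gamma+d}$ in $L^1$, on the $i$th cube only. Take $h\asymp N^{-1/(2s+d)}$. Assouad's lemma [12, Chapter 2] shows that the $L^1([0,1]^d)$ risk, and hence every $L^q$ risk, is at least $ch^{-d}h^{\gamma+d}=ch^\gamma$.

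**Part (b).** The upper bound follows from Proposition 2.1 with $k=k_*:=N^{1/(2s+2d-2d/q)}$. For $k\ge k_*$, Theorem 4.1 gives the lower bound. For $k\le k_*$, it suffices to show that the worst-case risk is at least $ck^{-\gamma}$.

Write $\zeta=\sum_i\zeta_i=\partial_1w$, where $w=h^{s+1}\sum_i\psi((\cdot-z_i)/h)$. Then

$$\|D^\alpha\zeta\|_{L^q}\ge ch^\gamma,\qquad\|\phi_k*D^\alpha\zeta\|_{L^q}\le\|\partial_1\phi_k\|_{L^1}\|D^\alpha w\|_{L^q}\le Ckh^{\gamma+1}.$$

Take $h\asymp1/k$ with $kh$ sufficiently small. One of the two densities $p=\psi$ and $p=\psi+\varepsilon\zeta$ then satisfies $\|D^\alpha(\phi_k*p-p)\|_{L^q}\ge ck^{-\gamma}$. In the corresponding model $\mathsf I_\omega$ we have $Ep_1^k=\phi_k*p$, so Jensen's inequality gives the required bound. The last assertion follows by comparing exponents. ∎

## 5. Application to MAP estimation

Theorems 5.1 and 5.2 of [3] justify, at a fixed time, the maximization of $p_t^k$ over $\mathbb R^d$ or over the particles. The next result identifies the bandwidths for which maximization remains reliable over time. Part (a) is Parzen's argument [11]. Part (b) shows that his condition, which is far from necessary for independent samples, has the right order here.

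**Theorem 5.1.** *Assume A.3, with $\phi\ge0$ and $\phi(0)>0$. Let $k=k(N)\to\infty$ with $k\le N$, and let $\hat x_t$ be a measurable maximizer of $p_t^k$.*

*(a) If $k^{2d}/N\to0$, then under A.1 and A.2,*

$$\lim_{N\to\infty}\sup_tE\big[\max p_t-p_t(\hat x_t)\big]=0.$$

*(b) If $k^{2d}/N\to\infty$, then in the model $\mathsf M$ with any rich record, for every $\varepsilon>0$,*

$$\lim_{N\to\infty}\sup_t\mathsf P\{p_t(\hat x_t)\le\varepsilon\max p_t\}=1.$$

*Part (b) also holds when $\hat x_t$ maximizes $p_t^k$ over the particles only.*

*Proof.* (a) We have $\max p_t-p_t(\hat x_t)\le2\|p_t^k-p_t\|_\infty$. By (2.1) and A.1, the mean of the right-hand side is at most $C(k^dN^{-1/2}+k^{-\min\{s,1\}})$.

(b) Fix a small $\rho_0$, and choose $n$ and $t$ as in the proof of Theorem 4.1. Put $b_N=k^d/\sqrt N$, which tends to infinity. Consider the event of Proposition 3.1(b). Since $kn^{-3}\to0$, for large $N$ every particle $x$ in the cluster satisfies

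$$p_t^k(x)\ge2^{-18}\rho_0^2\,\phi(0)\,b_N.\tag{5.1}$$

We now bound $p_t^k$ on $B$. Cover $B$ by at most $(k+1)^d$ grid cells of side $1/k$. Apply Lemma A.1 with $\lambda=c_0N$ to the indicator of the part of a cell that lies in $B$. By Markov's inequality and a union bound, with probability tending to 1, each such part has $\pi_t^N$-mass at most $C(k^{-d}+N^{-1}\log N)$. The decay of $\phi$ then gives

$$\|\phi_k*(\pi_t^N|_B)\|_\infty\le C\big(1+k^dN^{-1}\log N\big)=o(b_N).$$

The particles in $R$ also contribute $o(b_N)$ on $B$, because $m_t^N\le1/n$ and $B$ is at positive distance from $R$. Comparing with (5.1), we find that $\hat x_t\notin B$ with probability at least $1-C\rho_0-o(1)$, for either kind of maximizer.

Outside $B$, (3.3)–(3.5) give

$$p_t\le C\max_ia_{t,i}2^{id/(s+d)}\le Cm_t^{s/(s+d)}\to0.$$

On the other hand, $\max p_t\ge\|\psi_B\|_\infty/3$. Let $N\to\infty$ and then $\rho_0\to0$. ∎

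**Remark 5.1.** For $s=2$ and a Gaussian kernel, the usual choice $k\asymp N^{1/(d+4)}$ attains the minimax $L^2$ rate uniformly over time. By Theorem 5.1(b), the same choice makes the MAP estimator fail in $\mathsf M$ for every $d\ge5$.

## 6. Summary

Time-uniform accuracy for integrals does not make the output of a bootstrap filter as useful as an independent sample. Under A.1 and A.2, the independent-sample rate for the density survives in $L^q$ for $q<q_*$ and is lost for $q>q_*$. For pointwise and uniform errors, the relation between $N$ and $k$ in [3] cannot be improved by any estimator based on the particle output alone. We have not determined whether the logarithm at $q=q_*$ is necessary, nor the optimal rates when the error is also averaged over observations generated by the model.

## Appendix A: Proof of A.2 for the model $\mathsf M$

The map $\Phi_t$ contracts very weakly when $R$ has little mass, but the sampling noise in $R$ is then small as well. The proof balances these two effects. All constants in this appendix are absolute.

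**Lemma A.1.** *There are $c_0\in(0,1]$ and $C$ such that, for $t\ge1$, $|\varphi|\le1$, $|\lambda|\le c_0N$ and $\eta=\Phi_t(\pi_{t-1}^N)$,*

$$\log E\big[e^{\lambda(\varphi,\pi_t^N-\eta)}\,\big|\,\mathcal F_{t-1}\big]\le C\Big(\frac{\lambda^2}N(|\varphi|,\eta)+\frac{|\lambda|}N\Big).$$

*Proof.* All expectations are conditional on $\mathcal F_{t-1}$. We use the inequality $e^z\le1+z+z^2$ for $|z|\le1$. Put $\tilde\varphi=\varphi+\lambda\varphi^2/N$. Integrating out the resampling step gives

$$Ee^{\lambda(\varphi,\pi_t^N)}\le Ee^{\lambda(\tilde\varphi,\bar\pi_t^N)}.$$

Also, $\lambda(\tilde\varphi,\eta)\le\lambda(\varphi,\eta)+\lambda^2(|\varphi|,\eta)/N$. It therefore suffices to bound $Ee^{\lambda D}$, where $D=(\varphi_0,\bar\pi_t^N)$ and $\varphi_0=\tilde\varphi-(\tilde\varphi,\eta)$. Note that $|\varphi_0|\le4$ and $(\varphi_0^2,\eta)\le4(|\varphi|,\eta)$.

Let $\bar G=2G_t/(1+u_t^N)\le4$, which is the density of $\eta$ with respect to $\tau\pi_{t-1}^N$. Define

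$$T=\frac1N\sum_i(\bar G\varphi_0)(\bar x_t^{(i)}),\qquad W=\frac1N\sum_i\bar G(\bar x_t^{(i)})-1.$$

Both have mean zero, and $D=T-WD$. Thus $|D|\le|T|+4|W|$, and

$$|D-T|\le T^2+5W^2.\tag{A.1}$$

The summands $(\bar G\varphi_0)(\bar x_t^{(i)})$ are independent and bounded by 16, and their second moments add up to at most $16N(|\varphi|,\eta)$. For $48|\lambda|\le N$, this yields

$$Ee^{3\lambda T}\le\exp\{144\lambda^2(|\varphi|,\eta)/N\}.$$

By Hoeffding's inequality, there is $a>0$ with $Ee^{aNT^2}\le2$ and $Ee^{aNW^2}\le2$. If $15|\lambda|\le aN$, Jensen's inequality bounds both $Ee^{3|\lambda|T^2}$ and $Ee^{15|\lambda|W^2}$ by $e^{C|\lambda|/N}$. Now use (A.1) and Hölder's inequality with three factors. ∎

### A.1. Contraction of the mean errors

Fix $t$ and a function $f$ with $|f|\le I_R$. For $0\le r\le t$, let $f_r=K^{t-r}f$ on $R$ and $f_r=0$ elsewhere. Put

$$\Delta_r=m_r^N-m_r,\qquad\delta_r=(f_r,\pi_r^N-\pi_r).$$

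Both vanish at $r=0$.

Fix $r\ge1$, and abbreviate $\Delta=\Delta_{r-1}$, $\delta=\delta_{r-1}$ and $v=\max\{u_r,u_r^N\}$. Define $\Delta'$ and $\delta'$ like $\Delta_r$ and $\delta_r$, but with $\Phi_r(\pi_{r-1}^N)$ in place of $\pi_r^N$. By (3.1) and (3.2),

$$|u_r^N-u_r|=|1-\theta_r||\Delta|\le|\Delta|\le v,\qquad|\delta|\le2v,\qquad\theta_r\le2v.\tag{A.2}$$

We claim that

$$|\Delta'|\le\frac{|\Delta|}{1+v},\qquad|\delta'|\le\frac{|\delta|+3v|\Delta|}{1+v}.\tag{A.3}$$

The first bound follows from $\Delta'=(u_r^N-u_r)/[(1+u_r)(1+u_r^N)]$. For the second, (3.1) gives

$$(1+u)\,(f_r,\Phi_r(\mu))=(f_{r-1},\mu)+\theta_r(1-\mu(R))(f_r,\psi_0).$$

Subtract the instances $\mu=\pi_{r-1}^N$ and $\mu=\pi_{r-1}$. Both satisfy $|(f_r,\Phi_r(\mu))|\le v$, so

$$(1+v)|\delta'|\le|\delta|+\theta_r|\Delta|+v|u_r^N-u_r|.$$

The claim now follows from (A.2).

Next fix $\lambda$ with $\sqrt N\le\lambda\le c_0N/6$, and set

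$$\epsilon=\frac\lambda N,\qquad\Lambda=\frac{\lambda^2}N\ge1,\qquad\bar v=\max\{v,\epsilon\},\qquad\kappa=\frac{\bar v}{1+\bar v}.$$

Then $\kappa\le\bar v\le3\kappa$, and

$$|\Delta'|\le(1-\kappa)|\Delta|+\kappa\epsilon,\qquad|\delta'|\le(1-\kappa)|\delta|+3\kappa|\Delta|+2\kappa\epsilon.\tag{A.4}$$

If $v\ge\epsilon$, this is immediate from (A.3). If $v<\epsilon$, use in addition the bounds $|\Delta|\le\epsilon$ and $|\delta|\le2\epsilon$ from (A.2).

### A.2. A Lyapunov function

Let $H_r=\cosh(\lambda\delta_r)+\cosh(6\lambda\Delta_r)$. We apply Lemma A.1 to $f_r$ with parameter $\pm\lambda$, and to $I_R$ with parameter $\pm6\lambda$. Since $\Phi_r(\pi_{r-1}^N)(R)\le v$, its right-hand side is at most $C\kappa\Lambda$ in each case.

Combine this with (A.4), the inequality $\cosh(a+b)\le e^{|b|}\cosh a$, and the convexity of $\log\cosh$. For $M=e^{C\Lambda}$ with a suitable $C$, we obtain

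$$E[\cosh(6\lambda\Delta_r)|\mathcal F_{r-1}]\le\cosh(6\lambda\Delta)^{1-\kappa}M^\kappa,$$

$$E[\cosh(\lambda\delta_r)|\mathcal F_{r-1}]\le\cosh(\lambda\delta)^{1-\kappa}\cosh(6\lambda\Delta)^{\kappa/2}M^{\kappa/2}.$$

Bound each geometric mean by the corresponding arithmetic mean and add. This gives

$$E[H_r|\mathcal F_{r-1}]\le H_{r-1}+\kappa\big(2M-\tfrac12H_{r-1}\big).\tag{A.5}$$

The coefficient $\kappa$ is random, so we compare it with the deterministic number

$$\kappa_0=\frac w{1+w}\le\kappa,\qquad w=\max\{u_r,\epsilon\}.$$

If $H_{r-1}\ge4M$, the bracket in (A.5) is nonpositive, and $\kappa$ may be replaced by $\kappa_0$. If $H_{r-1}<4M$, then $e^{6\lambda|\Delta|}\le8M$, so $|\Delta|\le C\epsilon$. By (A.2), $\bar v\le w+|\Delta|\le Cw$, and hence $\kappa_0\le\kappa\le C\kappa_0$. In both cases,

$$E[H_r|\mathcal F_{r-1}]\le(1-\kappa_0/2)H_{r-1}+C\kappa_0M.$$

Since $H_0=2$, induction gives $EH_t\le\max\{2,2CM\}$. Therefore

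$$Ee^{\lambda|(f,\pi_t^N-\pi_t)|}\le e^{C\lambda^2/N}.\tag{A.6}$$

For $\lambda>c_0N/6$, (A.6) is trivial, because the error is at most 2. Thus (A.6) holds for all $\lambda\ge\sqrt N$.

### A.3. General test functions

Suppose next that $|f|\le I_B$ and $(f,\psi_B)=0$. Then $(f,\Phi_t(\mu))=0$ for every $\mu$, and (A.6) follows directly from Lemma A.1, or from Hoeffding's inequality when $t=0$.

On $B\cup R$, any $f$ with $\|f\|_\infty\le1$ equals the constant $(f,\psi_B)$ plus twice a sum of two functions, one of each kind treated above. For either kind, take $\lambda=\sqrt{pN}$ in (A.6) and use $|z|^p\le(p/\lambda)^pe^{\lambda|z|}$. The $L_p$ norm of the error is at most $e^C\sqrt{p/N}$, and A.2 follows. ∎

**Remark A.1.** The proof uses only that $K$ is a Markov kernel from $R$ to $R\setminus Q_0$. It applies unchanged when the states in $R$ carry additional labels that do not affect the likelihood.

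## Appendix B: Proof of Lemma 3.2

Suppose that $z\ge1$ particles are marked at some time, condition on the past, and let $z'$ be the number marked one step later. A number $\bar z\sim\mathrm{Bin}(z,\frac12)$ of the marked particles propose from $K$, and the others propose in $B$. All $z$ of these proposals have $G_t=1$.

Independently, a number $b\sim\mathrm{Bin}(N-z,\frac12)$ of the unmarked particles propose in $B$. The total unnormalized weight is thus at least $z+b$, which stochastically dominates $1+\mathrm{Bin}(N-1,\frac12)$. The reciprocal of the latter variable has mean $2(1-2^{-N})/N$. Consequently,

$$E[z'|\bar z]\le N\bar z\,E\frac1{z+b}\le2\bar z.$$

For $0<x\le1$, the function $z\mapsto x^z$ is convex and nonincreasing, so

$$Ex^{z'}\ge Ex^{2\bar z}=\Big(\frac{1+x^2}2\Big)^z.$$

This inequality is trivial for $z=0$, and it extends to $x=0$ by continuity, with $0^0=1$.

Iterating it shows that the probability of extinction within $n$ steps is at least $(1-a_n)^z$, where $a_0=1$ and $a_{i+1}=a_i-a_i^2/2$. Since $1/a_{i+1}\ge1/a_i+\frac12$, we have $a_n\le2/(n+2)$. ∎
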